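# A short proof of consistent community detection in multi-layer network data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We revisit the error bound of Lei, Chen and Lynch for least squares estimation of memberships in a sparse multi-layer stochastic block model. Existing proofs pass through the spectral norm of a sparse random tensor. We give a short, self-contained proof that avoids this norm. Its only probabilistic step bounds the squared fluctuations of block edge counts, using a degree bound and one exponential moment calculation. The theorem is recovered in full, including its dependence on the number and sizes of the communities. The argument also gives a finite-sample bound for any number of layers.

*Some key words*: Community detection; Least squares; Method of mixtures; Sparse network.

## 1. INTRODUCTION

A multi-layer network is a collection of $m$ graphs on the same $n$ nodes. In the multi-layer stochastic block model, the nodes fall into $K$ communities shared by all layers, and each layer has its own matrix of connection probabilities, with entries at most $\rho$. Averaging the layers may erase the communities. Lei et al. (2020) therefore fitted all layers jointly by least squares, and their main theorem bounds the clustering error of this fit. For a bounded number of balanced and well separated communities, it gives consistency once $n\rho m^{1/2}$ grows faster than $(\log n)^{3/2}$.

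Most of their proof is devoted to the spectral norm of the centred adjacency tensor. Following the method of Kahn and Szemerédi (Friedman et al., 1989; Feige & Ofek, 2005; Lei & Rinaldo, 2015), it discretizes three unit spheres, separates light from heavy triplets, proves a discrepancy lemma, and sorts the heavy triplets into six cases over dyadic scales.

This norm has since been studied extensively. Zhou & Zhu (2021) treated tensors of any order. Boedihardjo (2024) and Dai & Wang (2026) used comparison with Gaussian tensors and chaining. Lucca & Pesenti (2026) removed the logarithmic factors for very sparse tensors, and Lin & Lu (2026) compared the norm with the largest fibre norm for identically distributed entries. The closest recent work is that of Zhou & Zhu (2026), who refined the light–heavy argument to obtain the sharp order of the norm. They deduced a clustering bound for the same estimator that is quadratic, rather than linear, in the noise-to-signal ratio. Each of these works controls a supremum over a product of spheres.

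Analyses that avoid the tensor norm have addressed other questions. The sparse single-layer bounds of Klopp et al. (2017) involve a minimum size for the fitted classes or a cap on the fitted probabilities. The tensor block model bound of Wang & Zeng (2019) depends on a sub-Gaussian parameter, which does not reflect the variance of sparse edges. Lei & Lin (2023) studied a spectral estimator under an eigenvalue condition, and Lei et al. (2024) studied a likelihood estimator over balanced partitions in a particular two-block model.

The contribution of this paper is an elementary proof of the full theorem of Lei et al. (2020). Least squares sees the noise only through the edge counts of blocks of node pairs, and for a fixed block these counts are independent across layers. We bound their centred sum of squares directly, with no net, light–heavy split, dyadic decomposition or chaining. To do so we average an exponential moment over its parameter. This is the method of mixtures (Robbins & Siegmund, 1970; de la Peña et al., 2004), with an average of random signs in place of the customary normal mixing variable. Two simple ingredients are retained from the Kahn–Szemerédi method: the maximum degree bound, and a union bound graded by set size.

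## 2. MULTI-LAYER STOCHASTIC BLOCK MODELS

Let $K\ge2$ and let $g\in\{1,\ldots,K\}^n$ be the membership vector. The communities are $C_k=\{j:g_j=k\}$, and the smallest has size $n_{\min}\ge1$. Let $B\in[0,1]^{m\times K\times K}$ have symmetric layers. We observe independent variables

$$
Y_{ijl}\sim\text{Bernoulli}(P_{ijl}),\qquad P_{ijl}=B_{ig_jg_l}\qquad(i=1,\ldots,m;\ 1\le j<l\le n),
$$

and extend $Y$ and $P$ symmetrically in $j$ and $l$. Diagonal entries are never used. For arrays with this symmetry, write $\langle U,V\rangle=\sum_i\sum_{j<l}U_{ijl}V_{ijl}$ and $\|U\|^2=\langle U,U\rangle$.

A *block* is a nonempty set of unordered pairs

$$
b=\{\{j,l\}:j\in S,\ l\in T,\ j\ne l\},
$$

where the node sets $S$ and $T$, called its sides, are equal or disjoint. In both cases $|S||T|/4\le|b|\le|S||T|$. We measure the noise by

$$
\Delta=\max_b\frac1{|b|}\sum_{i=1}^mX_{ib}^2,\qquad X_{ib}=\sum_{\{j,l\}\in b}(Y_{ijl}-P_{ijl}).
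$$

## 3. THE LEAST SQUARES ESTIMATOR AND ITS CONSISTENCY

Let $(h,\hat B)$ be any minimizer of

$$
\sum_{i=1}^m\sum_{j\ne l}(Y_{ijl}-\tilde B_{i\tilde h_j\tilde h_l})^2 \tag{1}
$$

over $\tilde h\in\{1,\ldots,K\}^n$ and $\tilde B\in\mathbb R^{m\times K\times K}$. The fitted classes $\hat C_k=\{j:h_j=k\}$ may be small or empty. The fitted values $\hat P_{ijl}=\hat B_{ih_jh_l}$ are block averages of $Y$, so they are symmetric in $j$ and $l$.

We use the loss and assumptions of Lei et al. (2020). With $e_h(k)$ denoting the second largest of $|\hat C_k\cap C_1|,\ldots,|\hat C_k\cap C_K|$, the loss is

$$
\eta_h=\max_ke_h(k)/n_{\min}.
$$

*Assumption* 1. Sparsity: $B=\rho B^0$, where $0<\rho\le1$ and the largest entry of $B^0$ is 1.

*Assumption* 2. Separation: $\delta^2=\min_{a\ne a'}\sum_{i=1}^m\sum_{k=1}^K(B^0_{iak}-B^0_{ia'k})^2>0$.

*Assumption* 3. Number of layers: $m\le cn$ for a constant $c$.

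All parameters other than $c$ may vary with $n$. The proof consists of three lemmas, of which the first two are deterministic. Complete proofs follow the references.

**LEMMA 1.** *Every minimizer of* (1) *satisfies* $\|\hat P-P\|^2\le4K^4\Delta$.

This is the usual basic inequality for least squares, familiar in block models from Gao et al. (2015) and Klopp et al. (2017), applied on the common refinement of the true and fitted partitions.

**LEMMA 2.** *Under Assumptions* 1 *and* 2*, every minimizer of* (1) *satisfies*

$$
\eta_h\,n_{\min}(n_{\min}-1)\rho^2\delta^2\le4\|\hat P-P\|^2.
$$

The idea, as in Lemma 3 of Lei et al. (2020), is that two nodes from different communities cannot both be fitted well when they receive the same label.

**LEMMA 3.** *Let* $d=\lceil4n\rho+\log(mn^2)\rceil$*. Under Assumption* 1*, with probability at least* $1-3/n$,

$$
\Delta\le6m\rho+36\,d\log n.
$$

This lemma takes the place of the tensor concentration theorem. To see why it holds, consider a block with sides of sizes $s\le t$. When all degrees are at most $d$, the smaller side confines each $X_{ib}$ to $[-sd,sd]$, and on this range $X_{ib}$ has Gaussian tails with variance parameter of order $sd$. The larger side determines the cost of the union bound, which is of order $t\log n$. The product of the two is of order $|b|\,d\log n$, however unbalanced the block is.

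The three lemmas yield Theorem 1 of Lei et al. (2020).

**THEOREM 1 (MAIN THEOREM).** *There is a universal constant* $C$ *such that, under Assumptions* 1–3 *and with probability tending to one, every minimizer of* (1) *satisfies*

$$
\eta_h\le CK\left(\frac n{n_{\min}}\right)^2\left(\frac m{\delta^2}\right)\epsilon(1+\epsilon),
$$

*where*

$$
\epsilon=\frac{K(\log n)^{3/2}}{n\rho m^{1/2}}\quad\text{if }n\rho<\log n,\qquad\quad
\epsilon=\frac{K\log n}{(n\rho m)^{1/2}}\quad\text{if }n\rho\ge\log n.
$$

The proof shows that the factor $1+\epsilon$ can be dropped, and that the probability is at least $1-3/n$ as soon as $\log n\ge\max(c,1)$.

*Remark* 1. None of the lemmas uses Assumption 3. For any $m$, provided $n_{\min}\ge2$, they give

$$
\eta_h\le\frac{32K^4\Delta}{n_{\min}^2\rho^2\delta^2}\le\frac{32K^4(6m\rho+36\,d\log n)}{n_{\min}^2\rho^2\delta^2} \tag{2}
$$

with probability at least $1-3/n$. Suppose that $K=O(1)$, $n_{\min}\asymp n$, $\delta^2\asymp m$ and $m=O(n^2)$. The right-hand side is then of order

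$$
\frac1{n^2\rho}+\frac{\log n}{n\rho m}+\frac{(\log n)^2}{(n\rho)^2m},
$$

which vanishes if $n\rho m^{1/2}/\log n\to\infty$. This condition is weaker than that of Lei et al. (2020) by a factor $(\log n)^{1/2}$.

## 4. DISCUSSION

The spectral norm tests the noise against all unit vectors in each of three modes. For least squares, indicator vectors suffice in the two node modes, and in the layer mode the squared supremum is a sum of $m$ independent squares. This is the source of the simplification. The argument does not bound the spectral norm itself, which has other uses.

We have not optimized the logarithmic factors. In the setting of Remark 1, with $n\rho\asymp1$ and $m\le n$, the bound (2) is of order $(\log n)^2/m$. This improves on the order $\{(\log n)^3/m\}^{1/2}$ in Theorem 1 whenever the latter is small. It is weaker than the order $\log n/(m\log\log n)$ that Zhou & Zhu (2026) derive from their sharp tensor bound.

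---

# Supplementary Material

## PROOFS OF THE LEMMAS AND THE MAIN THEOREM

*Proof of Lemma* 1. Put $R=\hat P-P$. Since $(g,B)$ is a candidate in (1), we have $\|Y-\hat P\|^2\le\|Y-P\|^2$, that is, $\|R\|^2\le2\langle Y-P,R\rangle$. The $K^2$ sets $\hat C_k\cap C_a$ divide the node pairs into at most $K^4$ blocks. On each such block $b$, layer $i$ of $R$ has a constant value $R_{ib}$. Summing over these blocks and applying the Cauchy–Schwarz inequality,

$$
\|R\|^2\le2\sum_{b,i}X_{ib}R_{ib}\le2\left(\sum_{b,i}\frac{X_{ib}^2}{|b|}\right)^{1/2}\left(\sum_{b,i}|b|R_{ib}^2\right)^{1/2}\le2K^2\Delta^{1/2}\|R\|.\qquad\square
$$

*Proof of Lemma* 2. Again put $R=\hat P-P$. Some fitted class contains at least $\eta_hn_{\min}$ nodes from each of two communities. Hence there are $\eta_hn_{\min}$ disjoint pairs $\{u,v\}$ with $h_u=h_v$ and $g_u\ne g_v$. For such a pair, $\hat P_{iul}=\hat P_{ivl}$ whenever $l\ne u,v$, and every community has at least $n_{\min}-1$ nodes outside $\{u,v\}$. Therefore

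$$
\sum_i\sum_{l\ne u,v}(R_{iul}^2+R_{ivl}^2)\ge\frac12\sum_i\sum_{l\ne u,v}(P_{iul}-P_{ivl})^2\ge\frac12(n_{\min}-1)\rho^2\delta^2.
$$

Summed over the disjoint pairs, the left-hand side is at most $\sum_i\sum_{j\ne l}R_{ijl}^2=2\|R\|^2$. □

*Proof of Lemma* 3. The degree $D$ of a given node in a given layer satisfies $E(e^D)\le(1+2\rho)^n\le e^{2n\rho}$, so $\mathrm{pr}(D>d)\le1/(mn^2)$. The event $\mathcal E$ that all $mn$ degrees are at most $d$ thus has probability at least $1-1/n$.

Fix a block $b$ with sides of sizes $s\le t$. Put $\mu=|b|\rho$ and $L=sd$, so that $\mu\le sn\rho\le L/4$. Every pair in $b$ meets the smaller side. On $\mathcal E$, the edge count of $b$ in each layer therefore lies in $[0,L]$, as does its expectation, and so $|X_{ib}|\le L$ for all $i$.

Let $\xi$ be the average of $L$ independent uniform signs, independent of $Y$, and define $\phi(x)=E(e^{\xi x})=\cosh^L(x/L)$. Since $\cosh u\ge1+u^2/2\ge e^{u^2/3}$ for $|u|\le1$,

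$$
\phi(x)\ge e^{x^2/(3L)}\qquad(|x|\le L). \tag{S.1}
$$

The variable $X_{ib}$ is a sum of $|b|$ independent centred terms, each bounded by 1 in absolute value and of variance at most $\rho$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives $E(e^{\theta X_{ib}})\le e^{\mu\theta^2}$ for $|\theta|\le1$. As $|\xi|\le1$, we may condition on $\xi$ and take $\theta=\xi$. With $Z$ standard normal, this yields

$$
E\{\phi(X_{ib})\}\le E(e^{\mu\xi^2})\le E(e^{\mu Z^2/L})=(1-2\mu/L)^{-1/2}\le e^{2\mu/L}. \tag{S.2}
$$

The second inequality holds term by term in the exponential series, because replacing the signs by independent standard normal variables does not decrease any mixed moment. The last uses $\mu/L\le1/4$.

By (S.1), Markov's inequality, the independence of the layers and (S.2),

$$
\mathrm{pr}\left(\mathcal E\text{ holds and }\sum_iX_{ib}^2>6m\mu+9Lt\log n\right)\le\mathrm{pr}\left\{\prod_i\phi(X_{ib})>e^{2m\mu/L}n^{3t}\right\}\le n^{-3t}.
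$$

Every nonempty set of at most $t$ nodes is the set of entries of a $t$-tuple, so at most $n^{2t}$ blocks have a larger side of size $t$. These probabilities therefore sum over all blocks to at most $\sum_{t\ge1}n^{-t}\le2/n$. Since $Lt=std\le4|b|d$, with probability at least $1-3/n$ every block satisfies $\sum_iX_{ib}^2\le|b|(6m\rho+36\,d\log n)$. □

*Proof of Theorem* 1. Take $n$ so large that $\log n\ge\max(c,1)$. Then $m\le n\log n\le n^2$. Write $d_0=\max(n\rho,\log n)$ and $\Gamma=(n/n_{\min})^2m/\delta^2$. In both regimes,

$$
\epsilon^2=\frac{K^2d_0(\log n)^2}{n^2\rho^2m}\ge\frac{(\log n)^2}{n\rho m}\ge\frac1{n^2}.
$$

We show that $\eta_h\le CK\Gamma\epsilon$.

If $\epsilon\ge n_{\min}/n$, this is automatic, since $\delta^2\le mK$ gives $K\Gamma\epsilon\ge n/n_{\min}\ge\eta_h$.

Otherwise $1/n\le\epsilon<n_{\min}/n\le1/K$, so that $n_{\min}\ge2$ and $K\epsilon<1$. We have $m\rho\le d_0\log n$ and $d\le4n\rho+4\log n+1\le9d_0$. Lemma 3 thus gives $\Delta\le330\,d_0\log n$ with probability at least $1-3/n$. On this event, Lemmas 1 and 2 and the inequality $n_{\min}-1\ge n_{\min}/2$ give, with $C=32\times330$,

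$$
\eta_h\le\frac{32K^4\Delta}{n_{\min}^2\rho^2\delta^2}\le\frac{C\,\Gamma(K\epsilon)^2}{\log n}\le CK\Gamma\epsilon.\qquad\square
$$
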